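# Theories versus polynomially weighted analogies: A short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent predicts a finite-valued process using theories and analogies. Gayer and Gilboa (2014) showed that, if the weight of the applicable analogies is bounded below by a power of time, then the weight of the unrefuted theories becomes negligible relative to it in almost every state, under the uniform measure. We prove this by a single computation: the ratios of the two weights have a finite expected sum. The computation also covers every process in which the conditional probability of each outcome is bounded away from one. The lower bound on analogies is the one used in the original proof. The assumption as originally printed is weaker, and we show by example that it does not suffice.

*JEL classification:* D8, C7

*Keywords:* Case-based reasoning; Rule-based reasoning; Induction; Almost sure convergence

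## 1. Introduction

Consider an agent who has two ways of forecasting tomorrow's outcome. She can consult *theories*, which commit to a forecast after every history and are dropped at their first mistake. Or she can draw *analogies*, each of which suggests that one past outcome will recur in one given period. She attaches a weight to every theory and every analogy. Which kind of reasoning will carry more weight in the long run?

Gilboa, Samuelson, and Schmeidler (GSS, 2013) developed a framework in which this question can be posed. It incorporates the case-based reasoning of Gilboa and Schmeidler (2001). GSS used it to show that Bayesian reasoning, whose weight is spread over exponentially many histories, may give way to analogies, whose number grows polynomially. Gayer and Gilboa (GG, 2014) applied the framework to general theories. Their Proposition 3, which we regard as their main theorem, says that if the weight of analogies decays at most polynomially, the ratio of rule-based to case-based weight tends to zero almost surely under the uniform measure.

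The only proof we know of is GG's. It goes through a lemma that bounds the weight of theories, simultaneously at all late dates, outside a small exceptional set. We show that no such bound is needed. One can add up the ratios over all periods and take the expectation. The result is finite, and the theorem follows.

The ingredients are not new. The comparison of exponential and polynomial rates comes from GSS, and a bound on the expected weight of theories appears inside GG's lemma. Deducing convergence from a finite expected sum is the textbook proof of the first Borel–Cantelli lemma. It is also the idea behind Levin's integral tests of randomness (see Bienvenu et al., 2011). Our contribution is to apply this device directly to the ratio of weights, which removes the rest of the original argument.

One qualification is necessary. GG's proof uses a lower bound on the weight of the analogies that apply along the realized history, whereas their printed assumption bounds a slightly different sum. The two conditions agree for their similarity-based models, but not in general, and under the printed one the theorem is false. We prove the theorem for every model that satisfies the bound used in GG's proof, and we give a counterexample to the literal statement.

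Section 2 sets up the model, and Section 3 states the result and compares the two proofs. Section 4 treats other processes and the printed assumption. Proofs are in the appendix.

## 2. Framework

### 2.1. The unified model

The definitions follow GG. In each period $t=0,1,\ldots$ the agent sees a characteristic $x_t\in X$ and then an outcome $y_t\in Y$. Both sets are finite and non-empty, and $|Y|\geq 2$. A *state* is a sequence $\omega=(x_t,y_t)_{t\geq0}$, and $\Omega$ is the set of states. The period-$t$ *history* is
$$h_t=(x_0,y_0,\ldots,x_{t-1},y_{t-1},x_t).$$
We write $[h_t]$ for the set of states that begin with $h_t$, and $[h_t,y]$ for those among them with $y_t=y$. The sets $[h_t]$ generate a $\sigma$-algebra $\Sigma$. Under the *uniform measure* $\lambda$ on $\Sigma$, all the variables $x_t,y_t$ are independent and uniformly distributed.

A *conjecture* is a subset of $\Omega$. The agent entertains a countable set $\mathcal R\cup\mathcal{CB}$ of conjectures, described below. A *model* $\phi$ assigns them nonnegative weights that sum to one. A conjecture $A$ is *relevant* at $h_t$ if $A\cap[h_t]$ is non-empty and excludes at least one value of $y_t$. Let $R_t(\omega)$ and $C_t(\omega)$ be the total weights of the relevant conjectures in $\mathcal R$ and in $\mathcal{CB}$, respectively. In GG's notation, these are $\phi(\mathcal R(h_t(\omega)))$ and $\phi(\mathcal{CB}(h_t(\omega)))$.

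### 2.2. Theories

A *theory* is a function $f$ from histories to $Y$. It is identified with the conjecture that $y_t=f(h_t)$ for all $t$, and $\mathcal R$ is a countable set of theories. Let
$$U_{f,t}=\{\omega\mid y_i=f(h_i)\text{ for all }i<t\}$$
be the event that $f$ is unrefuted at $t$. On this event $f$ is compatible with $h_t$ and dictates $y_t$, and off it $f$ is incompatible with $h_t$. Hence
$$R_t=\sum_{f\in\mathcal R}\phi(f)\,\mathbf 1_{U_{f,t}}. \tag{1}$$

### 2.3. Analogies

The set $\mathcal{CB}$ consists of the *analogies*
$$A_{i,t,x,z}=\{\omega\mid x_i=x,\ x_t=z,\ y_i=y_t\},\qquad i<t,\quad x,z\in X.$$
An analogy whose later date is not $t$ is either incompatible with $h_t$ or leaves $y_t$ unrestricted. The analogy $A_{i,t,x,z}$ is compatible with $h_t$ exactly when $x=x_i$ and $z=x_t$, and it then dictates $y_t=y_i$. Hence
$$C_t=\sum_{i<t}\phi(A_{i,t,x_i,x_t}). \tag{2}$$

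GG also require *open-mindedness*: every conjecture has positive weight, and every history is compatible with some theory in $\mathcal R$. Our propositions do not need this requirement, and our counterexample satisfies it.

### 2.4. Polynomial weights

The assumption on analogies is that, for some $c>0$ and $\gamma<-1$,
$$C_t(\omega)\geq ct^{\gamma}\qquad\text{for all }t\geq1\text{ and }\omega\in\Omega. \tag{P}$$
This is the inequality that GG apply to the denominator of the ratio in their Section A.3.2. The condition printed in their Section 3.2 is
$$\sum_{i<t}\phi(A_{i,t,x,z})\geq ct^\gamma\qquad\text{for all }t\geq1\text{ and }x,z\in X. \tag{P$'$}$$
By (2), condition (P′) imposes (P) only at histories in which all past characteristics are equal.

The two conditions coincide whenever $\phi(A_{i,t,x,z})=u(i,t)\,s(x,z)$ for nonnegative functions $u$ and $s$. Indeed, (P′) at a pair that minimizes $s$ gives $C_t\geq(\min s)\sum_{i<t}u(i,t)\geq ct^\gamma$. This covers the case $|X|=1$, as well as the weights that GG derive from a similarity function and a memory decay factor.

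## 3. Exogenous process

### 3.1. The insufficiency of rule-based reasoning

Under the uniform measure, a theory survives each period with probability $1/|Y|$, however cleverly it is designed. The expected weight of the surviving theories therefore shrinks geometrically, and dividing it by $ct^\gamma$ leaves a convergent series. This yields GG's theorem, together with an explicit bound.

**Proposition 1.** *If the model $\phi$ satisfies (P), then*
$$\int\sum_{t\geq1}\frac{R_t}{C_t}\,d\lambda\;\leq\;\frac1c\sum_{t\geq1}\frac{t^{-\gamma}}{|Y|^{t}}\;<\;\infty .$$
*In particular,*
$$\lambda\left(\frac{R_t}{C_t}\to0\right)=1.$$

The same bound applies to the expected number of periods $t\geq1$ in which theories weigh at least as much as analogies, because each such period adds at least one to the sum. For binary outcomes and $\gamma=-2$, this expected number is at most $6/c$, whichever theories the agent entertains.

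### 3.2. Discussion

GG first condition on the sequence of characteristics and estimate the mean of $R_t$ on each of the resulting finite spaces. They then introduce a rate $\delta$, apply Markov's inequality at the threshold $\delta^{t/2}$, and remove the conditioning. A union bound over the dates beyond a cutoff $T_0(\varepsilon)$ gives their Lemma 1. Finally, they compare $\delta^{t/2}$ with $ct^\gamma$ and let $\varepsilon$ tend to zero.

The proof in Section A.1 keeps only an estimate of the mean, which it obtains one theory at a time. It has no auxiliary spaces, thresholds, cutoffs, or exceptional sets, and it introduces no parameter beyond those in the hypothesis.

Another route is to note that $|Y|^tR_t$ is a nonnegative martingale of the kind studied by Ville (1939), and is therefore almost surely bounded. That route relies on a maximal inequality or a martingale convergence theorem. Ours needs only termwise integration of a nonnegative series.

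## 4. Variants

### 4.1. Other processes

The argument uses little about $\lambda$. It is enough that no outcome ever be close to certain.

**Proposition 2.** *Let $\mu$ be a probability measure on $\Sigma$, and let $0<p<1$ be such that $\mu([h_t,y])\leq p\,\mu([h_t])$ for all histories $h_t$ and outcomes $y$. For every model $\phi$ and every $1<a<1/p$,*
$$\mu\left(a^tR_t\to0\right)=1.$$
*Consequently, $R_t/C_t\to0$ at $\mu$-almost every state at which $\liminf_t a^tC_t>0$. Under (P), this convergence holds $\mu$-almost surely.*

The first assertion places no restriction on the weights of analogies, and it contains GG's Lemma 1. To see this, take $\mu=\lambda$, $p=1/|Y|$, and $\delta=a^{-2}$. The events $\{R_t\leq\delta^{t/2}\text{ for all }t\geq T_0\}$ then increase with $T_0$ to a set of measure one.

### 4.2. Hybrid models

In GG's Section 5.3, the outcome equals the agents' own prediction with probability $\alpha(h_t)$, and is otherwise drawn uniformly from $Y$. They argue informally that analogies prevail when $\alpha$ is a constant below one. Proposition 2 supplies a proof. If $\alpha(h_t)\leq\bar\alpha<1$ at all histories, it applies with $p=\bar\alpha+(1-\bar\alpha)/|Y|$. Thus, under (P), $R_t/C_t\to0$ almost surely, for any process of characteristics.

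### 4.3. The printed assumption

Condition (P′) can be met by placing weight on analogies whose characteristics fail to match the history. It therefore cannot replace (P).

**Observation 1.** *Let $X=Y=\{0,1\}$. There are a set of theories and an open-minded model satisfying (P′), with $\gamma=-2$, such that*
$$\lambda\left(\limsup_{t\to\infty}\frac{R_t}{C_t}=\infty\right)=1.$$

### 4.4. Main messages

When the applicable analogies retain polynomial weight and outcomes are uniformly random, theories lose out for an elementary reason: the ratios of the weights have a finite expected sum. The uniform measure can be replaced by any process whose outcomes have conditional probabilities bounded away from one. The polynomial bound, however, has to concern the analogies that apply along the realized history.

## Appendix A. Proofs

We use the monotone convergence theorem in the following form: the integral of a countable sum of nonnegative measurable functions equals the sum of their integrals.

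### A.1. Proof of Proposition 1

Under $\lambda$, the outcome $y_i$ is uniform given $h_i$, so it equals $f(h_i)$ with conditional probability $1/|Y|$. Hence $\lambda(U_{f,t})=|Y|^{-t}$ for every theory $f$. By (1), (P), and $\sum_f\phi(f)\leq1$,
$$\int\sum_{t\geq1}\frac{R_t}{C_t}\,d\lambda\;\leq\;\sum_{t\geq1}\frac{1}{ct^\gamma}\sum_{f\in\mathcal R}\phi(f)\,\lambda(U_{f,t})\;\leq\;\frac1c\sum_{t\geq1}\frac{t^{-\gamma}}{|Y|^t}\;<\;\infty .$$
The series $\sum_{t\geq1}R_t/C_t$ is therefore finite almost surely, and wherever it is finite its terms tend to zero. $\square$

### A.2. Proof of Proposition 2

The event $U_{f,t}$ is a disjoint union of sets $[h_t]$, and $U_{f,t+1}$ is the union of the corresponding sets $[h_t,f(h_t)]$. Thus $\mu(U_{f,t+1})\leq p\,\mu(U_{f,t})$, and so $\mu(U_{f,t})\leq p^t$. By (1),
$$\int\sum_{t\geq0}a^tR_t\,d\mu\;\leq\;\sum_{t\geq0}(ap)^t\;<\;\infty,$$
whence $a^tR_t\to0$ almost surely. For the remaining assertions, write $R_t/C_t=(a^tR_t)/(a^tC_t)$, and note that (P) implies $a^tC_t\to\infty$ at every state. $\square$

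### A.3. Proof of Observation 1

We specify positive weights with a finite total. Normalizing them changes the constant in (P′) and leaves $R_t/C_t$ unchanged.

For each binary word $v=(v_0,\ldots,v_{n-1})$ of length $n\geq0$, let $f_v$ be the theory that predicts $v_t$ in periods $t<n$ and $0$ thereafter. Let $\mathcal R$ consist of these theories. The word $v$ contributes $(n+1)^{-2}2^{-n}$ to the weight of $f_v$, and the contributions of words that define the same theory are added. The total weight is $\sum_{n\geq0}(n+1)^{-2}<\infty$. At any history $h_t$, the theory given by $v=(y_0,\ldots,y_{t-1})$ is unrefuted. Hence every history is compatible with a theory, and
$$R_t\geq(t+1)^{-2}2^{-t}.$$

For analogies, set
$$\phi(A_{i,t,x,z})=\begin{cases}t^{-2}&\text{if }i=t-1-x,\\ 4^{-t}&\text{otherwise.}\end{cases}$$
Their total weight is at most $\sum_{t\geq1}(4t^{-2}+4t\,4^{-t})<\infty$. The sum in (P′) includes a term $t^{-2}$ when $t\geq2$, and it is at least $1/4$ when $t=1$. Thus (P′) holds with $c=1/4$ and $\gamma=-2$.

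Suppose that $t\geq2$ and $(x_{t-2},x_{t-1})=(0,1)$. The equation $i=t-1-x_i$ can hold only if $i=t-1$ and $x_{t-1}=0$, or if $i=t-2$ and $x_{t-2}=1$. Neither is the case, so (2) gives $C_t=t\,4^{-t}$, and
$$\frac{R_t}{C_t}\geq\frac{2^t}{t(t+1)^2}.$$
Under $\lambda$, the pairs $(x_{2k},x_{2k+1})$ are independent, and each equals $(0,1)$ with probability $1/4$. Almost surely, then, the last inequality holds for infinitely many $t$. Its right-hand side tends to infinity, which proves the claim. $\square$
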